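\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cconv}{\overline{\mathrm{conv}}}
\newcommand{\et}{\mathrm{ext}}
\newcommand{\intr}{\mathrm{\bf int}}
\newcommand{\bd}{\mathrm{\bf bd}}
\newcommand{\sm}{\setminus}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\st{\,|\,}

\newenvironment{proof}{\noindent\emph{Proof.}}{\hspace*{\stretch{1}}$\square$\medskip}
\newenvironment{proofof}[1]{\noindent\emph{Proof of #1.}}{\hspace*{\stretch{1}}$\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}
\title{Smallest Sublinear Functions\\ with Prescribed Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
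\maketitle

\begin{abstract}
Given a real-valued sublinear function $\gamma$ on a real vector space and a nonempty subset $A$, we characterize when the sublinear functions that lie below $\gamma$ and agree with it on $A$ have a pointwise smallest member, and we write this member as a support function. A theorem of Basu, Cornu\'ejols and Zambelli is the case where $\gamma$ is the gauge of a convex set and $A$ is its entire boundary. For a nonempty set $A$ of nonzero vectors in a Hausdorff locally convex space, we show that every continuous sublinear function has a smallest continuous sublinear extension from $A$ if and only if no nonempty relatively open subset of $\{ta\st t>0,\ a\in A\}$ lies in a d.c.\ hypersurface.
\end{abstract}

\section{Introduction}

This note determines when the values of a sublinear function on a set single out a smallest sublinear function. Let $X$ be a real vector space, and let $X'$ be the space of all linear functionals on $X$, with the topology of pointwise convergence. All sublinear functions below are real-valued. For a sublinear function $\gamma$ on $X$, a point $a\in X$ and a nonempty set $A\subset X$, we write
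\begin{eqnarray*}
D_\gamma & = & \{y\in X'\st \ip{x}{y}\leq \gamma(x)\mbox{ for all }x\in X\},\\
\partial\gamma(a) & = & \{y\in D_\gamma\st \ip{a}{y}=\gamma(a)\},\\
\F(\gamma,A) & = & \{\sigma\mbox{ sublinear}\st \sigma\leq\gamma\mbox{ on }X,\ \sigma=\gamma\mbox{ on }A\},\\
Y(\gamma,A) & = & \{y\in X'\st \mbox{each neighborhood of $y$ contains some $\partial\gamma(a)$, $a\in A$}\}.
\end{eqnarray*}
If $A$ is a finite subset of $\R^n$, then $Y(\gamma,A)$ consists of the gradients of $\gamma$ at those points of $A$ where $\gamma$ is differentiable. The {\em support function} of $T\subset X'$ is $\sigma_T(x)=\sup_{y\in T}\ip{x}{y}$, with $\sigma_\emptyset=-\infty$.

\begin{theorem}\label{thm:main}
Let $\gamma$ be a sublinear function on a real vector space $X$, let $A\subset X$ be nonempty, and let $Y=Y(\gamma,A)$. Then $\sigma_Y\leq\sigma$ for every $\sigma\in\F(\gamma,A)$. The family $\F(\gamma,A)$ has a pointwise smallest member if and only if $\sigma_Y=\gamma$ on $A$, and in that case the smallest member is $\sigma_Y$.
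\end{theorem}

In $\R^n$ the criterion also holds without the upper bound $\gamma$; see Corollary~\ref{cor:nobound}.

\medskip
Suppose that $\gamma$ is nonnegative and not identically zero, so that it is the {\em gauge} $\gamma_K$ of the convex set $K=\{x\st\gamma(x)\leq 1\}$. In $\R^n$, these sets $K$ are the proper closed convex subsets that have the origin as an interior point. Put $\bd(K)=\{x\st \gamma_K(x)=1\}$. By positive homogeneity, $\F(\gamma_K,\bd(K))$ is the family of all sublinear functions $\sigma$ with $K=\{x\st\sigma(x)\leq 1\}$. Basu, Cornu\'ejols and Zambelli~\cite{BCZ} proved that, in $\R^n$, this family has the smallest member
$$\rho_K=\sigma_{\hat K},\qquad\mbox{where}\quad \hat K=\bigcup_{a\in\bd(K)}\partial\gamma_K(a).$$
Conforti, Cornu\'ejols, Daniilidis, Lemar\'echal and Malick~\cite{CCDLM} developed this result further in their theory of cut-generating functions. Zaffaroni~\cite{Zaf} obtained a smallest representation in normed spaces. He also allows the origin to be a boundary point of $K$ and the functions to take infinite values, which we do not consider.

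In these results $\sigma$ is prescribed on all of $\bd(K)$. Our analysis identifies exactly the parts of the boundary that suffice for the same conclusion. We write $K^*=D_{\gamma_K}$ for the polar of $K$.

\begin{cor}\label{cor:K}
Let $K\subset X$ be as above and let $A\subset\bd(K)$ be nonempty. Then $\rho_K\leq\sigma$ for every $\sigma\in\F(\gamma_K,A)$ if and only if $Y(\gamma_K,A)$ contains every nonzero extreme point of $K^*$. This condition holds for $A=\bd(K)$.
\end{cor}

For instance, if $K\subset\R^n$ is a polyhedron and $A$ is finite, the condition says that $A$ meets the relative interior of each facet. For $K=\{x\in\R^2\st x_1\leq 1,\ x_2\leq 1\}$, the two points $(1,0)$ and $(0,1)$ therefore force $\sigma(x)\geq\max\{x_1,x_2\}$ on $\F(\gamma_K,A)$. If instead $A=\{(1,1)\}$, then $\F(\gamma_K,A)$ contains both coordinate functions and has no smallest member.

\medskip
Our second theorem describes the sets $A$ from which a smallest extension exists whatever the prescribed values are. A {\em d.c.\ hypersurface} in a locally convex space $X$ is a set
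\begin{equation}\label{eq:dc}
M=\{h+(p(h)-q(h))v\st h\in H\},
\end{equation}
where $H$ is a closed hyperplane through the origin, $v\in X\sm H$, and $p,q:H\rightarrow\R$ are continuous and convex.

\begin{theorem}\label{thm:dc}
Let $X$ be a real Hausdorff locally convex space, let $A\subset X\sm\{0\}$ be nonempty, and let $\tilde A=\{ta\st t>0,\ a\in A\}$. The following are equivalent.
\begin{itemize}
\item[$i)$] For every continuous sublinear function $\gamma$ on $X$, there is a smallest continuous sublinear function that agrees with $\gamma$ on $A$.
\item[$ii)$] No nonempty relatively open subset of $\tilde A$ is contained in a d.c.\ hypersurface.
\end{itemize}
When they hold, the smallest function in $i)$ is the support function of $Y(\gamma,A)$.
\end{theorem}

If $A=\bd(K)$ and $\gamma_K$ is continuous, then $\tilde A$ is open and $ii)$ is immediate. Much smaller sets satisfy $ii)$: in $\R^n$ with $n\geq 2$, there are compact examples of Hausdorff dimension zero.

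Smallest convex extensions from convex domains are studied in~\cite{DI}. On an arbitrary set, if subgradients are prescribed along with the values, the smallest extension is the supremum of the corresponding affine functions; see~\cite{AFGM}. Here no subgradients are prescribed, and the difficulty is to decide which of them are forced. The d.c.\ hypersurfaces come from Zaj\'{\i}\v{c}ek's description~\cite{Zaj} of the points where a convex function is not differentiable.

\medskip
We derive Theorem~\ref{thm:main} from a statement about sets. Let $\cN$ be a family of faces of a compact convex set $P$. A {\em transversal} is a closed subset of $P$ that meets every member of $\cN$.

\begin{theorem}\label{thm:set}
Let $P$ be a compact convex set in a real Hausdorff locally convex space, and let $\cN$ be a nonempty family of nonempty closed faces of $P$. Let $Y$ be the set of points each of whose neighborhoods contains a member of $\cN$. Then $Y$ is closed and lies in every transversal. A smallest convex transversal $C$ exists if and only if $Y$ is a transversal. In that case $C=\cconv(Y)$, and $Y$ is the closure of the set of extreme points of $C$.
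\end{theorem}

A smallest closed set on which each function in a family attains its maximum is known as a Shilov boundary (see~\cite{Bauer,Siciak}), and the ``if'' part is a simple observation of that kind. The substance of the theorem is the converse. Note that the intersection of all convex transversals need not equal $\cconv(Y)$. If $\cN$ consists of the four sides of a square, then $Y$ is empty, although every convex transversal contains the center.

\medskip
Section~\ref{SEC:main} proves Theorems~\ref{thm:main} and~\ref{thm:set} and their corollaries, and Section~\ref{SEC:dc} proves Theorem~\ref{thm:dc}. In Section~\ref{SEC:IP} we determine, in dimension at least two, when the intersection cut from a bounded convex set has a unique strengthening to a minimal valid function.

\section{Proof of Theorem~\ref{thm:main}}\label{SEC:main}

Let $\et(C)$ denote the set of extreme points of $C$. We use the Krein--Milman theorem and Milman's converse (\cite{Rudin}, Theorems 3.23 and 3.25).

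\begin{theorem}\label{thm:KM}
Let $C$ be a compact convex set in a Hausdorff locally convex space. Then $C=\cconv(\et(C))$. If $T$ is closed and $C=\cconv(T)$, then $\et(C)\subset T$.
\end{theorem}

\begin{lemma}\label{lemma:face}
If $N$ is a closed face of a compact convex set $P$ and $T\subset P$ is closed, then $N\cap\cconv(T)=\cconv(N\cap T)$.
\end{lemma}
\begin{proof}
The set $N\cap\cconv(T)$ is a closed face of $\cconv(T)$, so its extreme points lie in $T$ by Theorem~\ref{thm:KM}. The same theorem then gives the inclusion $\subset$. The other inclusion is clear.
\end{proof}

Let $P$, $\cN$ and $Y$ be as in Theorem~\ref{thm:set}. The next lemma says that, if an extreme point of a smallest convex transversal is missing from $Y$, then a whole piece of its extreme boundary can be moved in both directions inside $P$, by a uniform amount.

\begin{lemma}\label{lemma:move}
Suppose that $C$ is the smallest convex transversal and that $\et(C)\not\subset Y$. Let $E$ be the closure of $\et(C)$. Then there exist an open set $V$ meeting $\et(C)$ and a continuous linear functional $\ell$ with the following property: for every $c\in E\cap V$ there is a vector $w$ such that $c+w,\ c-w\in P$ and $\ell(w)\geq 1$.
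\end{lemma}
\begin{proof}
Let $\bar y\in\et(C)\sm Y$. Since $P$ is compact, its topology coincides with the weak topology. Hence there are continuous linear functionals $\ell_1,\ldots,\ell_m$ such that no member of $\cN$ is contained in $\{z\st \ell_i(z-\bar y)<2\mbox{ for all }i\}$. In other words, the union of the compact convex sets
$$P_i=\{z\in P\st\ell_i(z-\bar y)\geq 2\},\qquad i=1,\ldots,m,$$
is a transversal. Its convex hull is compact, and so it contains $C$.

Let $U=\{z\st \ell_i(z-\bar y)<1\mbox{ for all }i\}$ and let $c\in E\cap U$. Write $c$ as a convex combination $\sum_j\lambda_jz_j$ with $z_j\in P_j$, the sum being over the nonempty sets $P_j$. Choose $i$ with $\lambda_i\geq 1/m$, and put $w=(z_i-c)/m$. Then $\ell_i(w)\geq 1/m$ and $c+w\in P$. Moreover
$$c-w=\Big(1+\frac1m\Big)\sum_j\lambda_jz_j-\frac1m z_i$$
is a convex combination of the points $z_j$, so $c-w\in P$. Thus $E\cap U$ is covered by the sets
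$$E_i=\Big\{\frac{z+z'}{2}\ \Big|\ z,z'\in P,\ \ell_i(z-z')\geq \frac2m\Big\},\qquad i=1,\ldots,m,$$
which are compact. Now $E\cap U$ is nonempty and open in $E$, and a finite union of nowhere dense sets is nowhere dense. Hence there are an index $i$ and an open set $V$ with $\emptyset\neq E\cap V\subset E_i$. The set $V$ meets $\et(C)$ by density, and we take $\ell=m\ell_i$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:set}}
The set $Y$ is closed by its definition. The complement of a transversal is open and contains no member of $\cN$, so it misses $Y$. Thus $Y$ lies in every transversal. If $Y$ is itself a transversal, it follows that $\cconv(Y)$ is the smallest convex one.

Conversely, let $C$ be the smallest convex transversal and let $E$ be the closure of $\et(C)$. Since $C=\cconv(E)$, Lemma~\ref{lemma:face} shows that $E$ is a transversal. Hence $Y\subset E$. It remains to prove that $\et(C)\subset Y$, for then $Y=E$.

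Suppose not, and take $V$ and $\ell$ from Lemma~\ref{lemma:move}. Let $y\in V\cap\et(C)$. Shrinking $V$ around $y$, we may assume that
\begin{equation}\label{eq:V}
|\ell(z)-\ell(y)|<1/2\quad\mbox{for all }z\in V.
\end{equation}
We claim that the closed set
$$T=(E\sm V)\cup\{z\in P\st \ell(z)\leq\ell(y)-1/2\}$$
is a transversal. Indeed, each $N\in\cN$ contains a point $c\in E$. If $c\notin V$, then $c\in T$. If $c\in V$, take $w$ as in Lemma~\ref{lemma:move}. Then $c-w\in N$ because $N$ is a face, and $c-w\in T$ by~\eqref{eq:V}. This proves the claim, and therefore $C\subset\cconv(T)$.

The set $\cconv(E\sm V)$ does not contain $y$. Otherwise $y$ would be one of its extreme points, and would lie in $E\sm V$ by Theorem~\ref{thm:KM}. By the choice of $C$, this set is not a transversal, so some $N\in\cN$ is disjoint from $E\sm V$. Take $c\in N\cap E$; then $c\in V$. By Lemma~\ref{lemma:face},
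$$c\in N\cap\cconv(T)=\cconv(N\cap T)\subset\{z\st\ell(z)\leq\ell(y)-1/2\},$$
which contradicts~\eqref{eq:V}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
By the theorems of Hahn--Banach and Tychonoff, $\sigma\mapsto D_\sigma$ is an order isomorphism from the sublinear functions on $X$ onto the nonempty compact convex subsets of $X'$, with inverse $C\mapsto\sigma_C$. Let $P=D_\gamma$ and $\cN=\{\partial\gamma(a)\st a\in A\}$. A closed set $T\subset P$ is compact, so it is a transversal exactly when $\sigma_T=\gamma$ on $A$. In particular, the members of $\F(\gamma,A)$ correspond to the convex transversals. Theorem~\ref{thm:set} now gives all the assertions.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:K}}
Let $G=\et(K^*)\sm\{0\}$. We first show that $G\subset Y(\gamma_K,\bd(K))$, by the usual slicing argument for extreme points. Let $y\in G$ and let $U$ be an open neighborhood of $y$. By Theorem~\ref{thm:KM}, $y$ is not in the closed convex hull of $(K^*\sm U)\cup\{0\}$. So there is $b\in X$ such that $\ip{b}{y}>0$ and $\ip{b}{y}>\ip{b}{z}$ for all $z\in K^*\sm U$. Then $a=b/\gamma_K(b)$ lies in $\bd(K)$ and $\partial\gamma_K(a)\subset U$, as required.

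In particular, $G$ lies in the closure of $\hat K$. Each face $\partial\gamma_K(a)$ with $a\in\bd(K)$ misses the origin, so $\hat K\subset\cconv(G)$ by Theorem~\ref{thm:KM}. Hence $\rho_K=\sigma_G$. Note also that $\rho_K\in\F(\gamma_K,A)$.

If $G\subset Y(\gamma_K,A)$, Theorem~\ref{thm:main} gives $\rho_K\leq\sigma$ for every $\sigma\in\F(\gamma_K,A)$. Conversely, if these inequalities hold, then $\cconv(G)$ is the smallest convex transversal of $\{\partial\gamma_K(a)\st a\in A\}$. The points of $G$ are extreme in it, so they lie in $Y(\gamma_K,A)$ by Theorem~\ref{thm:set}.
\end{proofof}

In finite dimension the criterion can be read from the prescribed values alone.

\begin{cor}\label{cor:nobound}
Let $A\subset\R^n$ be nonempty and let $\alpha:A\rightarrow\R$ have a sublinear extension to $\R^n$. Define
$$Q=\{y\st\ip{b}{y}\leq\alpha(b)\mbox{ for all }b\in A\},\qquad N(a)=\{y\in Q\st\ip{a}{y}=\alpha(a)\},$$
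and let $Y$ be the set of points each of whose neighborhoods contains some $N(a)$, $a\in A$. Then $\alpha$ has a smallest sublinear extension if and only if $\sigma_Y=\alpha$ on $A$, and in that case it is $\sigma_Y$.
\end{cor}
\begin{proof}
Let $\sigma_0$ be an extension, and let $\Omega$ be any closed ball with $D_{\sigma_0}$ in its interior. Then $\gamma=\sigma_{Q\cap\Omega}$ extends $\alpha$, and $\partial\gamma(a)=N(a)\cap\Omega$ for $a\in A$. Since $D_{\sigma_0}$ meets all these sets, both $Y$ and $Y(\gamma,A)$ lie in $D_{\sigma_0}$. If $N(a)\cap\Omega\subset\intr(\Omega)$, then $N(a)\subset\Omega$ by convexity. Hence $Y(\gamma,A)=Y$ for every such $\Omega$. Each extension of $\alpha$ belongs to $\F(\gamma,A)$ when $\Omega$ is large enough, so the result follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:dc}}\label{SEC:dc}

In this section $X$ is a Hausdorff locally convex space. We will use the facts that d.c.\ hypersurfaces are closed, and that a sublinear function bounded above by a continuous sublinear function is continuous.

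The first lemma and its proof are adapted from Zaj\'{\i}\v{c}ek~\cite{Zaj}. We need a version with finitely many hypersurfaces, because $\tilde A$ need not be a Baire space.

\begin{lemma}\label{lemma:kinks}
Let $\gamma$ be a continuous sublinear function, $v\in X$ and $\varepsilon>0$. The set
$$\Sigma(v,\varepsilon)=\{x\in X\st \ip{v}{y-y'}\geq\varepsilon\mbox{ for some }y,y'\in\partial\gamma(x)\}$$
is covered by finitely many d.c.\ hypersurfaces.
\end{lemma}
\begin{proof}
We may assume that $v\neq 0$. Choose a closed hyperplane $H$ through the origin with $v\notin H$. For $r\in I=[-\gamma(-v),\gamma(v)]$ and $h\in H$, let
$$\gamma_r(h)=\inf_{t\in\R}\,[\gamma(h+tv)-rt].$$
Since $\gamma(tv)\geq rt$ for all $t$, we have $-\gamma(-h)\leq\gamma_r(h)\leq\gamma(h)$. So $\gamma_r$ is a continuous sublinear function on $H$. If $x=h+tv$ and $r=\ip{v}{y}$ for some $y\in\partial\gamma(x)$, then the infimum is attained at $t$, that is, $\gamma_r(h)=\gamma(x)-rt$.

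Let $x=h+tv\in\Sigma(v,\varepsilon)$. The set $\{\ip{v}{y}\st y\in\partial\gamma(x)\}$ is a subinterval of $I$ of length at least $\varepsilon$, so it contains two integer multiples $r<s$ of $\varepsilon/2$. Then $t=(\gamma_r(h)-\gamma_s(h))/(s-r)$. This equation defines a d.c.\ hypersurface, and $I$ contains only finitely many such pairs $r,s$.
\end{proof}

The second lemma replaces a convex function locally by a sublinear one.

\begin{lemma}\label{lemma:hom}
Let $\varphi$ be a continuous linear functional, $\nu$ a continuous seminorm, and $a$ a point with $\varphi(a)=1$. Let $g:X\rightarrow\R$ be continuous and convex, with $|g|\leq L$ on $\{x\st\nu(x-a)\leq 2\}$. Then some continuous sublinear function agrees with $g$ on
$$V=\{z\st \varphi(z)=1,\ \nu(z-a)<1\}.$$
\end{lemma}
\begin{proof}
For $z\in V$, let $\xi_z$ be a subgradient of $g$ at $z$. If $\nu(u)\leq 1$, then $\ip{u}{\xi_z}\leq g(z+u)-g(z)\leq 2L$. Hence $|\ip{u}{\xi_z}|\leq 2L\nu(u)$ for all $u$. The linear function
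$$x\mapsto g(z)\varphi(x)+\ip{x-\varphi(x)z}{\xi_z}$$
is at most $g$ on $V$, with equality at $z$. It is bounded above by the continuous seminorm $2L\nu+L(2\nu(a)+3)|\varphi|$, which does not depend on $z$. The supremum of these linear functions has the required properties.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:dc}}
Assume $ii)$. Let $\gamma$ be continuous and sublinear, let $Y=Y(\gamma,A)$, and fix $a\in A$. We show that $Y$ meets $\partial\gamma(a)$.

By $ii)$ and Lemma~\ref{lemma:kinks}, each set $\tilde A\cap\Sigma(v,\varepsilon)$ is nowhere dense in $\tilde A$. Consider the triples $j=(W,F,\varepsilon)$, where $W$ is a neighborhood of $a$, $F\subset X$ is finite and $\varepsilon>0$. Direct them by letting $W$ and $\varepsilon$ decrease and $F$ increase. For each $j$, choose
$$a_j\in(\tilde A\cap W)\sm\bigcup_{v\in F}\Sigma(v,\varepsilon)\qquad\mbox{and}\qquad y_j\in\partial\gamma(a_j).$$
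The net $(y_j)$ has a cluster point $y$ in the compact set $D_\gamma$. Since $a_j\rightarrow a$ and $\ip{a}{y_j}\geq\gamma(a_j)-\gamma(a_j-a)$, we get $y\in\partial\gamma(a)$.

Every neighborhood of $y$ contains a set of the form
$$U=\{z\st|\ip{v}{z-y}|<2\varepsilon_0\mbox{ for all }v\in F_0\},$$
with $F_0$ finite and $\varepsilon_0>0$. There is an index $j=(W,F,\varepsilon)$ with $F\supset F_0$, $\varepsilon\leq\varepsilon_0$ and $|\ip{v}{y_j-y}|<\varepsilon_0$ for all $v\in F_0$. For this index $\partial\gamma(a_j)\subset U$. Since $\partial\gamma$ is constant along open rays from the origin and $a_j\in\tilde A$, we conclude that $y\in Y$. By Theorem~\ref{thm:main}, $\sigma_Y$ is the smallest member of $\F(\gamma,A)$.

Now let $\sigma$ be any continuous sublinear function that agrees with $\gamma$ on $A$. By what we have just proved, $\F(\max\{\gamma,\sigma\},A)$ has a smallest member $\rho$. Then $\rho\leq\gamma$ and $\rho\leq\sigma$. The first inequality gives $\rho\in\F(\gamma,A)$, so $\sigma_Y\leq\rho\leq\sigma$. This proves $i)$ and the last assertion.

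\medskip
Assume now that $ii)$ fails. Then $a\in\tilde A\cap W\subset M$ for some point $a$, some open set $W$ and some $M$ as in~\eqref{eq:dc}. For $h\in H$ and $t\in\R$, define
$$g_1(h+tv)=q(h)+t,\qquad g_2(h+tv)=p(h).$$
These functions are continuous and convex on $X$, and $M=\{x\st g_1(x)=g_2(x)\}$. Each line parallel to $v$ meets $M$ exactly once, while $ta\in M$ for all $t$ near $1$. As $a\neq 0$, it follows that $a$ is not a multiple of $v$. Choose a continuous linear functional $\varphi$ with $\varphi(a)=1$ and $\varphi(v)=0$. Choose a continuous seminorm $\nu$ such that $\{x\st\nu(x-a)\leq 2\}$ lies in $W$ and $g_1,g_2$ are bounded on it. Lemma~\ref{lemma:hom} gives continuous sublinear functions $G_1,G_2$ that agree with $g_1,g_2$ on the set $V$ defined there. Put
$$\theta(x)=\nu(x-\varphi(x)a)-\varphi(x),\qquad \mu=\max\{G_1,G_2\}+\theta,\qquad\sigma_i=\max\{G_i,\mu\}.$$
All these functions are continuous and sublinear.

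We claim that $\sigma_1=\sigma_2$ on $\tilde A$. Let $x\in\tilde A$. If $\theta(x)\geq 0$, both functions equal $\mu(x)$ at $x$. If $\theta(x)<0$, then $\varphi(x)>0$ and $x/\varphi(x)\in\tilde A\cap V\subset M$, so $G_1(x)=G_2(x)$. The claim follows.

Since $\theta(a)=-1$ and $G_1(a)=G_2(a)$, we have $\sigma_i=G_i$ near $a$. Hence $\sigma_i(a+tv)=g_i(a+tv)$ when $|t|$ is small. If $i)$ held, there would be a sublinear function $\rho\leq\min\{\sigma_1,\sigma_2\}$ that agrees with $\sigma_1$ on $A$, and so on $\tilde A$. For small $t>0$ we would get
$$2g_1(a)=\rho(2a)\leq\sigma_1(a-tv)+\sigma_2(a+tv)=2g_1(a)-t,$$
a contradiction.
\end{proofof}

We illustrate the theorem in $\R^n$, $n\geq 2$, where d.c.\ hypersurfaces have Hausdorff dimension $n-1$. The map $(t,a)\mapsto ta$ is locally bi-Lipschitz on $(0,\infty)\times\bd(K)$. So $A\subset\bd(K)$ satisfies $ii)$ whenever all its nonempty relatively open subsets have dimension greater than $n-2$. The bound is sharp, since an affine subspace of dimension $n-2$ that misses the origin violates $ii)$.

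Large dimension is not necessary, however. Let $A=J^{n-1}\times\{1\}$, where $J\subset\R$ is any nonempty compact set without isolated points. We can choose $J$ so that $A$ has dimension zero. The set $J$ is the support of a nonatomic probability measure. A convex function of one variable is differentiable off a countable set, so by Fubini's theorem a sublinear function $\gamma$ has its first $n-1$ partial derivatives on a dense subset of $A$. At these points $\gamma$ is differentiable, by convexity and homogeneity, and its gradient lies in $Y=Y(\gamma,A)$. Thus $\sigma_Y=\gamma$ on $A$ by continuity, and $i)$ follows as in the proof above.

\section{An application to integer programming}\label{SEC:IP}

Let $S$ be the set of integer points of a rational polyhedron in $\R^n$, with $\dim(S)=n$, and let $f\in\conv(S)\sm\Z^n$. A function $\psi:\R^n\rightarrow\R$ is {\em valid} if $\sum_{j=1}^m\psi(r^j)s_j\geq 1$ whenever
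$$f+\sum_{j=1}^m r^js_j\in S,\qquad s\geq 0,$$
for any $m$ and any $r^1,\ldots,r^m\in\R^n$. It is {\em minimal} if no other valid function lies below it. A sublinear function is valid exactly when it is at least $1$ on $S-f$. A convex set is {\em $S$-free} if its interior misses $S$.

Basu, Conforti, Cornu\'ejols and Zambelli~\cite{BCCZ} proved that every valid function lies above a minimal one, and that the minimal valid functions are the functions
\begin{equation}\label{eq:psi}
\psi(r)=\max_{i=1,\ldots,k}\ip{r}{y^i},
\end{equation}
where $\{x\st\ip{x-f}{y^i}\leq 1,\ i=1,\ldots,k\}$ is an irredundant description of a maximal $S$-free convex set with $f$ in its interior.

If $B$ is closed, convex and $S$-free, with $f\in\intr(B)$, then the gauge of $B-f$ is valid and yields the intersection cut from $B$. It can be strengthened to a minimal valid function, usually in many ways. For bounded $B$, the strengthening is unique exactly when the tangent half-spaces at the smooth boundary points of $B$ that lie in $S$ already cut out an $S$-free set.

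\begin{theorem}\label{thm:IP}
Let $n\geq 2$, let $B$ be a compact $S$-free convex set with $f\in\intr(B)$, and let $\gamma$ be the gauge of $B-f$. Let $A=(S\cap\bd(B))-f$, and let $Y$ be the set of gradients of $\gamma$ at those points of $A$ where it is differentiable. There is exactly one minimal valid function $\psi\leq\gamma$ if and only if $\{x\st\ip{x-f}{y}\leq 1\mbox{ for all }y\in Y\}$ is $S$-free. In that case $\psi=\sigma_Y$.
\end{theorem}
\begin{proof}
The set $A$ is finite, so $Y=Y(\gamma,A)$ when $A\neq\emptyset$. The condition in the statement says that $Y\neq\emptyset$ and $\sigma_Y$ is valid. Suppose that it holds. Every minimal valid $\psi\leq\gamma$ belongs to $\F(\gamma,A)$, so $\psi\geq\sigma_Y$ by Theorem~\ref{thm:main}, and $\psi=\sigma_Y$ by minimality.

Conversely, let $\psi$, written as in~\eqref{eq:psi}, be the only minimal valid function below $\gamma$. Then every valid function below $\gamma$ lies above $\psi$. The set $P=D_\gamma$ contains $y^1,\ldots,y^k$, and $0\in\intr(P)$ because $B$ is bounded.

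We first show that each $y^i$ lies on the boundary of $P$. Suppose that $y^1\in\intr(P)$. Since $n\geq 2$ and $S$ is countable, the facet defined by $y^1$ provides a vector $\bar r$ that is parallel to no vector of $S-f$ and satisfies $\ip{\bar r}{y^1}=1>\ip{\bar r}{y^i}$ for $i\geq 2$. For each $u\in S-f$ we choose $z_u\in P$ with $\ip{u}{z_u}\geq 1$, as follows.
\begin{itemize}
\item If $\gamma(u)\geq 2\gamma(\bar r)$, take $z_u=y/\gamma(u)$ with $y\in\partial\gamma(u)$. Then $\ip{\bar r}{z_u}\leq 1/2$. This covers all but finitely many $u$.
\item Otherwise, choose $i$ with $\ip{u}{y^i}\geq 1$. If $i\geq 2$, take $z_u=y^i$. If $i=1$, take $z_u=y^1+w$, where $w$ is small, $\ip{u}{w}=0$ and $\ip{\bar r}{w}<0$. In both cases $\ip{\bar r}{z_u}<1$.
\end{itemize}
The support function of $\{z_u\st u\in S-f\}$ is valid and lies below $\gamma$, but its value at $\bar r$ is less than $\psi(\bar r)=1$. This is a contradiction.

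Since $B$ is compact and $S\subset\Z^n$, there is $\lambda\in(0,1)$ such that $\lambda\gamma\geq 1$ on $(S-f)\sm A$. The set $A$ is nonempty, for otherwise $\lambda\gamma$ would be valid and $y^1\in\lambda P\subset\intr(P)$. For $\sigma\in\F(\gamma,A)$, the function $\max\{\sigma,\lambda\gamma\}$ is valid and lies below $\gamma$. Hence $y^i\in\conv(D_\sigma\cup\lambda P)$ for each $i$. As $y^i$ is a boundary point of $P$, this forces $y^i\in D_\sigma$, and so $\psi\leq\sigma$. Thus $\psi$ is the smallest member of $\F(\gamma,A)$, and Theorem~\ref{thm:main} gives $\psi=\sigma_Y$.
\end{proof}

The assumption $n\geq 2$ is needed. For $S=\Z$, $f=1/2$ and $B=[1/4,3/4]$, the set $Y$ is empty, yet there is only one minimal valid function.

\begin{thebibliography}{99}

\bibitem{AFGM} D. Azagra, J. Ferrera, J. G\'omez-Gil, C. Mudarra, Extensions of convex functions with prescribed subdifferentials, arXiv:1811.05538.

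\bibitem{BCCZ} A. Basu, M. Conforti, G. Cornu\'ejols, G. Zambelli, Minimal inequalities for an infinite relaxation of integer programs, {\em SIAM Journal on Discrete Mathematics} 24 (2010), 158--168.

\bibitem{BCZ} A. Basu, G. Cornu\'ejols, G. Zambelli, Convex sets and minimal sublinear functions, {\em Journal of Convex Analysis} 18 (2011), 427--432; arXiv:1701.06550.

\bibitem{Bauer} H. Bauer, \v{S}ilovscher Rand und Dirichletsches Problem, {\em Annales de l'Institut Fourier} 11 (1961), 89--136.

\bibitem{CCDLM} M. Conforti, G. Cornu\'ejols, A. Daniilidis, C. Lemar\'echal, J. Malick, Cut-generating functions and $S$-free sets, {\em Mathematics of Operations Research} 40 (2015), no.~2, doi:10.1287/moor.2014.0670.

\bibitem{DI} F. Dragomirescu, C. Ivan, The smallest convex extensions of a convex function, {\em Optimization} 24 (1992), 193--206.

\bibitem{Rudin} W. Rudin, {\em Functional Analysis}, second edition, McGraw-Hill, 1991.

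\bibitem{Siciak} J. Siciak, On function families with boundary, {\em Pacific Journal of Mathematics} 12 (1962), no.~1.

\bibitem{Zaf} A. Zaffaroni, Convex radiant costarshaped sets and the least sublinear gauge, {\em Journal of Convex Analysis} 20 (2013), 307--328.

\bibitem{Zaj} L. Zaj\'{\i}\v{c}ek, On the differentiation of convex functions in finite and infinite dimensional spaces, {\em Czechoslovak Mathematical Journal} 29 (1979), 340--348.

\end{thebibliography}

\end{document}
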